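\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof for gradient-push]
{A short proof of convergence for the gradient-push algorithm with constant stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient-push algorithm lets the agents of a directed network minimize the average of their local costs. Choi, Kim and Yun proved that, for smooth local costs with a strongly convex average, it converges exponentially fast to an $O(\alpha)$-neighborhood of the minimizer whenever the constant stepsize $\alpha$ lies below an explicit threshold. We give a short proof of this theorem. Measured against the current push-sum weights rather than their limit, the disagreement of the agents satisfies an exact recursion with no transient term. A single summation then gives both boundedness and convergence. The proof yields a larger range of stepsizes and faster rates. It does not use the convergence of the weights, so it also applies to time-varying graphs.
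\end{abstract}

\maketitle

\section{Introduction}

We consider $n$ agents that cooperate to solve
\begin{equation}\label{goal}
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ knows $f_i$ and messages travel along the edges of a directed graph. The gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO} combines local gradient steps with the push-sum protocol \cite{KDG}. Given a column stochastic matrix $W$, a stepsize $\alpha>0$, points $w_i(0)\in\mathbb R^d$ and weights $y_i(0)=1$, it reads
\begin{equation}\label{alg}
\begin{split}
z_i(t)&=w_i(t)/y_i(t),\qquad x_i(t)=w_i(t)-\alpha\nabla f_i(z_i(t)),\\
w_i(t+1)&=\sum_{j=1}^nW_{ij}x_j(t),\qquad y_i(t+1)=\sum_{j=1}^nW_{ij}y_j(t).
\end{split}
\end{equation}

The analysis in \cite{NO} assumes bounded subgradients and diminishing stepsizes. For constant stepsizes on undirected graphs, Yuan, Ling and Yin \cite{YLY} showed that decentralized gradient descent reaches an $O(\alpha)$-neighborhood of the minimizer, and Larsson and Michelusi \cite{LM} gave a short treatment by contractions that relies on the symmetry of $W$. The directed case is due to Choi, Kim and Yun \cite{CKY}. They assume only that each $f_i$ is $L$-smooth and that $f$ is strongly convex, so the local costs may be nonconvex. Under the stepsize condition \eqref{old} below, they prove that the iterates are bounded and converge exponentially fast to an $O(\alpha)$-neighborhood of the minimizer $w_*$. Later, Choi, Choi and Kim \cite{CCK} reached stepsizes of order $1/L$ by a fixed point argument, for the narrower classes of strongly convex or convex quadratic local costs. Table \ref{tab} lists the results for gradient-push.

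The proof in \cite{CKY} compares $w_i(t)$ with $n\pi_i\bar w(t)$, where $\bar w(t)$ is the average state and $n\pi_i=\lim_t y_i(t)$. The algorithm, however, divides by $y_i(t)$. This mismatch puts time-dependent coefficients and time-dependent forcing terms into both of the error recursions. The proof therefore waits until these are small, constructs an invariant region to obtain boundedness, and then returns to the recursions and splits the error into three auxiliary sequences. In \cite{CCK} the same mismatch appears as a perturbation of a limiting map. This suggests two questions.

\medskip
\noindent\emph{\textbf{Question 1}: Is the convergence of the weights $y(t)$ needed at all?}

\medskip
\noindent\emph{\textbf{Question 2}: Can boundedness and convergence be read off from the same estimate?}
\medskip

The answers are no and yes, respectively. Our proof rests on two observations.
\begin{itemize}
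\item The vectors $w_i(t)-y_i(t)\bar w(t)$ sum to zero and satisfy the exact recursion \eqref{key}. The resulting error inequalities have constant coefficients from the first step on.
\item Summing these inequalities bounds the error by a decaying term, a term of order $\alpha$, and $\theta$ times the largest past error, where $\theta$ is proportional to $\alpha$. This is the convergence estimate. For $\theta<1$ it also bounds the largest error.
\end{itemize}

The ingredients have precedents. Splitting the error into an average and a disagreement is standard \cite{NO,YLY}. We follow \cite{CKY} in using the weighted norm of Xin, Sahu, Khan and Kar \cite{XSKK}. Normalization by the current weights appears in the analyses of Push-DIGing \cite{NOS}, subgradient-push \cite{LL} and push-pull \cite{NNN}. Absorbing the largest past error is the simplest case of the small gain argument used by Nedi\'c, Olshevsky and Shi \cite{NOS}. Our contribution is to combine these ideas so that the theorem of \cite{CKY} follows from \eqref{key} in a few lines.

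Section \ref{s2} proves the facts we need about $W$. Section \ref{s3} states the results and compares them with \cite{CKY}. Sections \ref{s4} and \ref{s5} each give a one-step inequality, and Section \ref{s6} completes the proof. The remaining parts are complements: Section \ref{s7} treats time-varying graphs, and the appendix translates to the variables of \cite{CKY}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
 & Local costs & Stepsize & Graph\\ \hline
\cite{NO} & convex, bounded subgradients & diminishing & time-varying\\ \hline
\cite{CKY} & smooth & constant, \eqref{old} & fixed\\ \hline
\cite{CCK} & smooth; SC or convex quadratic & constant, order $1/L$ & fixed\\ \hline
Here & smooth & constant, \eqref{new} & fixed or time-varying\\ \hline
\end{tabular}
\medskip
\caption{Settings in which gradient-push is analyzed. SC stands for strongly convex. In the last three rows $f$ is SC.}\label{tab}
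\end{table}

\section{The algorithm and basic facts on the mixing matrix}\label{s2}

Let $G$ be a directed graph on $\{1,\dots,n\}$ such that
\begin{itemize}
\item (G1) there is a self-loop at each vertex;
\item (G2) $G$ is strongly connected.
\end{itemize}
Let $W$ be column stochastic, with $W_{ij}>0$ exactly when $G$ has an edge from $j$ to $i$. The usual choice on such an edge is $W_{ij}=1/d_j$, where $d_j$ is the out-degree of $j$. By the Perron--Frobenius theorem, there is a vector $\pi$ with positive entries such that $W\pi=\pi$ and $\sum_i\pi_i=1$.

For $v=(v_1,\dots,v_n)$ with entries in $\mathbb R$ or $\mathbb R^d$, we write
\[
(Wv)_i=\sum_jW_{ij}v_j,\qquad \bar v=\frac1n\sum_iv_i,\qquad
\|v\|_\pi=\Big(\sum_i\frac{\|v_i\|^2}{\pi_i}\Big)^{1/2}.
\]
Column stochasticity means that $Wv$ has the same average as $v$. For $y\in\mathbb R^n$ and $a\in\mathbb R^d$ let $y\otimes a=(y_1a,\dots,y_na)$, so that $\|y\otimes a\|_\pi=\|y\|_\pi\|a\|$. Put $S=\|1_n\|_\pi$, where $1_n=(1,\dots,1)$. The Cauchy--Schwarz inequality gives
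\begin{equation}\label{cs}
\sum_i\|v_i\|\le\|v\|_\pi,\qquad\text{and in particular}\quad n\le S.
\end{equation}
With $g_i(t)=\nabla f_i(z_i(t))$, the algorithm \eqref{alg} and its average become
\begin{equation}\label{rec}
\begin{gathered}
w(t+1)=W\big(w(t)-\alpha g(t)\big),\qquad y(t+1)=Wy(t),\\
\bar w(t+1)=\bar w(t)-\alpha\bar g(t).
\end{gathered}
\end{equation}
If one prescribes $x(0)$ instead of $w(0)$, then \eqref{rec} holds for $t\ge1$, and everything below applies with initial time $1$.

Part (a) of the next lemma is \cite[Lemma 1]{XSKK}; we include a proof.

\begin{lem}\label{mix}
\textup{(a)} The number $\sigma=\max\{\|Wv\|_\pi:\bar v=0,\ \|v\|_\pi\le1\}$ is less than $1$.

\textup{(b)} For all $t\geq 0$ we have $\bar y(t)=1$, $\|y(t)\|_\pi\le S$ and $y_i(t)\ge\pi_i$. In particular, $\delta=\sup_{t,i}1/y_i(t)$ is finite.
\end{lem}

\begin{proof}
Since $W$ acts on each coordinate of $\mathbb R^d$ separately, we may take $v\in\mathbb R^n$. The numbers $W_{ij}\pi_j/\pi_i$ sum to one over $j$, so Jensen's inequality gives
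\[
\|Wv\|_\pi^2=\sum_i\pi_i\Big(\sum_j\frac{W_{ij}\pi_j}{\pi_i}\,\frac{v_j}{\pi_j}\Big)^2
\le\sum_{i,j}W_{ij}\frac{v_j^2}{\pi_j}=\|v\|_\pi^2 .
\]
By (G1), equality forces $v_j/\pi_j=v_i/\pi_i$ along every edge. By (G2), $v$ is then a multiple of $\pi$, and it vanishes if $\bar v=0$. Compactness gives (a). For (b), note that $y(t)=W^t1_n$ and that $W$ preserves averages and does not increase the norm. Finally, $W^t1_n\ge W^t\pi=\pi$ entrywise.
\end{proof}

The map $P=I-\pi1_n^\top$ is the orthogonal projection onto $\{\bar v=0\}$ for the norm $\|\cdot\|_\pi$, and $PW=WP=W-\pi1_n^\top$. Hence $\sigma$ is the operator norm of $W-\pi1_n^\top$, which is the constant $\sigma_W$ of \cite{CKY}.

\section{Statement of the convergence result}\label{s3}

The standing assumptions on the costs are those of \cite{CKY}:\footnote{The problem is displayed in \cite{CKY} with the sum of the $f_i$, but the proofs there use the average, as in \eqref{goal}.}
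\begin{itemize}
\item (F1) each $\nabla f_i$ is $L$-Lipschitz;
\item (F2) $f$ is $\beta$-strongly convex for some $\beta>0$.
\end{itemize}
Let $w_*$ be the minimizer of $f$. We define the disagreement
\[
u(t)=w(t)-y(t)\otimes\bar w(t)
\]
and the errors
\[
A_t=\|\bar w(t)-w_*\|,\qquad C_t=\frac\delta n\|u(t)\|_\pi,\qquad E_t=A_t+C_t .
\]
They control the estimates $z_i(t)$ held by the agents.

\begin{lem}\label{ctl}
For all $t\ge0$ we have $\frac1n\sum_i\|z_i(t)-\bar w(t)\|\le C_t$, and
\[
\frac1n\sum_i\|z_i(t)-w_*\|\le E_t,\qquad
\|z(t)-1_n\otimes w_*\|_\pi\le nC_t+SA_t\le SE_t .
\]
\end{lem}

\begin{proof}
Since $z_i(t)-\bar w(t)=u_i(t)/y_i(t)$, we have $\|z(t)-1_n\otimes\bar w(t)\|_\pi\le nC_t$. Now use \eqref{cs} and the triangle inequality.
\end{proof}

The results involve the constants
\begin{equation}\label{const}
\gamma=\frac{\beta L}{\beta+L},\qquad H=\big\|(\nabla f_i(w_*))_{i=1}^n\big\|_\pi,\qquad
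h=\frac{H}{2LS},\qquad \theta=\frac{2\sigma\delta L^2S}{n\gamma(1-\sigma)}\,\alpha
\end{equation}
and the rate $q=\max\{1-\alpha\beta,\sigma\}$. The first result bounds the iterates in terms of the initial data.

\begin{thm}\label{bdd}
Suppose that
\begin{equation}\label{new}
0<\alpha\le\frac2{L+\beta}\qquad\text{and}\qquad\theta<1 .
\end{equation}
Then for all $t\ge0$,
\[
E_t\le R_0:=\frac{A_0+(L/\gamma)C_0+\theta h}{1-\theta}.
\]
\end{thm}

The second result is the convergence estimate.

\begin{thm}\label{conv}
Let $0<\alpha\le2/(L+\beta)$ and $t\ge1$. If $E_k\le R$ for all $k<t$, then
\begin{align}
C_t&\le\sigma^tC_0+\frac\gamma L\,\theta(R+h),\label{Ct}\\
A_t&\le(1-\alpha\beta)^tA_0+\alpha LC_0\,tq^{t-1}+\frac\gamma\beta\,\theta(R+h).\label{At}
\end{align}
Under \eqref{new}, with no assumption on the iterates, we have for all $t\ge1$
\begin{equation}\label{Et}
E_t\le q^tE_0+\alpha LC_0\,tq^{t-1}+\frac\theta{1-\theta}\Big(A_0+\frac L\gamma C_0+h\Big),
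\end{equation}
and moreover
\begin{equation}\label{lim}
\limsup_{t\to\infty}E_t\le\frac{\theta h}{1-\theta}
=\frac{\alpha\sigma\delta LH}{n\gamma(1-\sigma)(1-\theta)} .
\end{equation}
\end{thm}

Since $\theta$ is proportional to $\alpha$, Lemma \ref{ctl} and \eqref{Et} show that every $z_i(t)$ converges exponentially fast to an $O(\alpha)$-neighborhood of $w_*$.

\begin{rem}[Comparison with {\cite[Theorems 3.2 and 3.3]{CKY}}]\label{cmp}
That paper uses $\kappa=\|1_n-n\pi\|_\pi$ and the constants
\[
b=\frac{n\gamma}{4L\delta},\qquad\rho=\sigma(1+\alpha L\delta),\qquad
D_1=\delta\kappa+S,\qquad D_2=L\delta\kappa\|w_*\|+H .
\]

\emph{Stepsize.} Its condition is
\begin{equation}\label{old}
0<\alpha\le\frac2{L+\beta}\qquad\text{and}\qquad
\alpha\sigma L(\delta b+\delta\kappa+S)<b(1-\sigma).
\end{equation}
As $\theta=\alpha\sigma LS/(2b(1-\sigma))$, this implies $\theta<1/2$. So \eqref{new} contains the whole range \eqref{old}, and the second threshold is at least doubled.

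\emph{Rates.} The rates $1-\alpha\gamma$ and $\rho$ are replaced by $1-\alpha\beta<1-\alpha\gamma$ and $\sigma\le\rho$.

\emph{Radius.} The bound of \cite{CKY} for $A_t$ tends to
\[
r=\frac{\alpha\sigma\delta L\,(LD_1R+D_2)}{n\gamma(1-\rho)}\ge\theta\Big(\frac R2+h\Big),
\]
and the value of $R$ supplied there is at least $\alpha\sigma H/(b(1-\sigma))=4\theta h$. Since $\theta<1/2$, we get $r\ge\theta h(1+2\theta)\ge\theta h/(1-\theta)$. Thus the radius in \eqref{lim} is at most $r$, and it does not depend on the initial data.

\emph{Variables.} The results of \cite{CKY} are phrased for $w(t)$. The vector $1_n-n\pi$ has average zero, so $\|y(t)-n\pi\|_\pi\le\kappa\sigma^t$. Therefore
\begin{align*}
\|w(t)-n\pi\otimes\bar w(t)\|_\pi&\le(n/\delta)C_t+\kappa\sigma^t(A_t+\|w_*\|),\\
\|w(t)-n\pi\otimes w_*\|_\pi&\le(n/\delta)C_t+SA_t+\kappa\sigma^t\|w_*\|,
\end{align*}
and both quantities decay exponentially fast to $O(\alpha)$. Our $R$ bounds $E_t$, whereas theirs bounds $A_t$, so the finite-time constants do not match term by term. The appendix recovers their exact form.
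\end{rem}

\section{Consensus with respect to the current weights}\label{s4}

This section contains the main step.

\begin{prop}\label{pC}
For all $t\ge0$,
\begin{equation}\label{stepC}
C_{t+1}\le\sigma C_t+(1-\sigma)\frac\gamma L\,\theta\,(E_t+h).
\end{equation}
\end{prop}

\begin{proof}
We omit the argument $t$. By \eqref{rec},
\begin{equation}\label{key}
u(t+1)=W(w-\alpha g)-(Wy)\otimes(\bar w-\alpha\bar g)
=W\big[u-\alpha(g-y\otimes\bar g)\big].
\end{equation}
Since $\bar y=1$, the vector in square brackets has average zero, so $W$ contracts it by the factor $\sigma$. By (F1), Lemma \ref{ctl} and $\sum_i\nabla f_i(w_*)=0$,
\[
\|g\|_\pi\le H+LSE_t,\qquad\|\bar g\|\le LE_t .
\]
As $\|y\|_\pi\le S$, it follows that $\|g-y\otimes\bar g\|_\pi\le H+2LSE_t=2LS(E_t+h)$. Hence
\[
C_{t+1}\le\sigma C_t+\frac{2\alpha\sigma\delta LS}{n}(E_t+h),
\]
which is \eqref{stepC} by the definition of $\theta$.
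\end{proof}

\section{Estimate of the distance from the average to the minimizer}\label{s5}

The average performs an inexact gradient step. We first recall the textbook estimate for an exact step (see, e.g., \cite[Section III]{LM}).

\begin{lem}\label{gd}
For $0<\alpha\le2/(L+\beta)$, the map $x\mapsto x-\alpha\nabla f(x)$ is Lipschitz with constant $1-\alpha\beta\in[0,1)$.
\end{lem}

\begin{proof}
If $f$ is $C^2$, the Jacobian is symmetric with spectrum in $[1-\alpha L,1-\alpha\beta]$, and $1-\alpha L\ge-(1-\alpha\beta)$. In general, mollify $f$. This preserves $L$-smoothness and $\beta$-strong convexity, and the gradients converge pointwise.
\end{proof}

\begin{prop}\label{pA}
For $0<\alpha\le2/(L+\beta)$ and all $t\ge0$,
\begin{equation}\label{stepA}
A_{t+1}\le(1-\alpha\beta)A_t+\alpha LC_t .
\end{equation}
\end{prop}

\begin{proof}
The map in Lemma \ref{gd} fixes $w_*$, so it sends $\bar w(t)$ to a point within $(1-\alpha\beta)A_t$ of $w_*$. By \eqref{rec} and Lemma \ref{ctl}, the distance from that point to $\bar w(t+1)$ is
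\[
\alpha\|\bar g(t)-\nabla f(\bar w(t))\|\le\frac{\alpha L}n\sum_i\|z_i(t)-\bar w(t)\|\le\alpha LC_t .\qedhere
\]
\end{proof}

\section{Boundedness and convergence estimates}\label{s6}

\begin{proof}[Proof of Theorems \ref{bdd} and \ref{conv}]
Suppose that $E_k\le R$ for $k<t$. Iterating \eqref{stepC} gives \eqref{Ct} at all times up to $t$. Inserting this in \eqref{stepA} and iterating, we obtain
\begin{equation}\label{sum}
A_t\le(1-\alpha\beta)^tA_0+\alpha LC_0\sum_{k=0}^{t-1}(1-\alpha\beta)^{t-1-k}\sigma^k
+\frac\gamma\beta\,\theta(R+h).
\end{equation}
The sum is at most $tq^{t-1}$, which proves \eqref{At}.

Now let $\theta<1$. Fix $T$ and take $R=\max_{t\le T}E_t$. The sum in \eqref{sum} is also at most $1/(\alpha\beta)$. Add \eqref{Ct} and \eqref{sum}, use $\gamma/L+\gamma/\beta=1$, and maximize over $t\le T$. This gives
\[
R\le A_0+\frac L\gamma C_0+\theta(R+h),
\]
that is, $R\le R_0$. Since $T$ is arbitrary, Theorem \ref{bdd} follows. Adding \eqref{Ct} and \eqref{At} with $R=R_0$ gives \eqref{Et}.

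Finally, $a=\limsup A_t$ and $c=\limsup C_t$ are finite. Taking upper limits in \eqref{stepA} and \eqref{stepC} yields $a+c\le(L/\gamma)c\le\theta(a+c+h)$, which implies \eqref{lim}.
\end{proof}

\section{Time-varying graphs}\label{s7}

On a time-varying graph the weights $y(t)$ need not converge, but the proof above requires only a change of norm. Let the graphs $G(t)$ have self-loops at all vertices. Suppose that, for some integer $B\geq1$, the union of $G(kB),\dots,G(kB+B-1)$ is strongly connected for every $k\ge0$. Run \eqref{alg} with the matrices $W(t)$ given by $W_{ij}(t)=1/d_j(t)$ on the edges of $G(t)$.

By \cite[Corollary 2]{NO}, the number $\delta=\sup_{t,i}1/y_i(t)$ is finite, and there are $c_0>0$, $\sigma\in(0,1)$ and vectors $\phi(t)\in\mathbb R^n$ such that
\[
\big|[W(t)\cdots W(s)]_{ij}-\phi_i(t)\big|\le c_0\sigma^{t-s}\qquad\text{for all }t\ge s\ge0\text{ and all }i,j .
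\]
Write $\|v\|_1=\sum_i\|v_i\|$ and $K=\max\{1,nc_0/\sigma\}$. For $\bar v=0$ define
\[
|v|_t=\sup_{k\ge0}\ \sigma^{-k}\|W(t+k-1)\cdots W(t)v\|_1,
\]
where the product is the identity for $k=0$. The contribution of $\phi$ vanishes because $\bar v=0$, and so
\[
\|v\|_1\le|v|_t\le K\|v\|_1,\qquad|W(t)v|_{t+1}\le\sigma|v|_t .
\]

\begin{thm}
In this setting, Theorems \ref{bdd} and \ref{conv} hold with $C_t=\frac\delta n|u(t)|_t$, $S=Kn$ and $H=K\sum_i\|\nabla f_i(w_*)\|$.
\end{thm}

\begin{proof}
We still have $\sum_i\|z_i-\bar w\|\le\delta\|u\|_1\le nC_t$. This gives \eqref{stepA}, as well as $\|\bar g\|\le LE_t$ and $\|g\|_1\le H/K+nLE_t$. Since $\|y\|_1=n$, we get $|g-y\otimes\bar g|_t\le H+2LSE_t$. The identity \eqref{key} holds with $W(t)$ in place of $W$ and yields \eqref{stepC}. Section \ref{s6} uses only these two inequalities.
\end{proof}

\appendix

\section{The estimates in terms of the limiting weights}

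This appendix is not used above. It checks that the inequalities displayed in \cite{CKY} for $B_t=\|w(t)-n\pi\otimes\bar w(t)\|_\pi=\|Pw(t)\|_\pi$ remain available with their exact constants. The computation is a condensed form of the one in \cite{CKY}. The graph is fixed, and the notation is that of Remark \ref{cmp}.

Let $0<\alpha\le2/(L+\beta)$ and $\rho<1$. The latter condition is tacit in \cite[Theorem 3.3]{CKY} and follows from \eqref{old}. Put $\bar R=LD_1R+D_2$. At any time when $A_t\le R$, the bound $\|y(t)-n\pi\|_\pi\le\kappa\sigma^t$ gives
\begin{equation}\label{CB}
nC_t\le\delta B_t+\delta\kappa\sigma^t(R+\|w_*\|).
\end{equation}
By Lemma \ref{ctl}, $\|g(t)\|_\pi\le H+L(nC_t+SR)\le L\delta B_t+\bar R$. Applying $P$ to \eqref{rec}, we find
\begin{equation}\label{BB}
B_{t+1}\le\sigma\big(B_t+\alpha\|g(t)\|_\pi\big)\le\rho B_t+\alpha\sigma\bar R .
\end{equation}
If $A_t\le R$ for all $t$, then $B_t\le\rho^tB_0+\alpha\sigma\bar R/(1-\rho)$. Inserting this and \eqref{CB} in \eqref{stepA} and summing as in \eqref{sum} gives
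\begin{align*}
A_t\le{}&(1-\alpha\beta)^tA_0+\frac{\alpha L\delta}{n\beta}\,\frac{\sigma\bar R}{1-\rho}\\
&+\frac{\alpha L\delta}n\,t\Big(B_0\max\{1-\alpha\beta,\rho\}^{t-1}+\kappa(R+\|w_*\|)q^{t-1}\Big).
\end{align*}
These are the two estimates of \cite[Theorem 3.3]{CKY}, where $e^{-c}$ stands for $\sigma$, with $\gamma$ improved to $\beta$.

In \cite[Theorem 3.2]{CKY}, condition \eqref{old} holds, $t_0$ satisfies $L\delta\kappa\sigma^{t_0}\le n\gamma/2$, and
\[
R=\max\Big\{A_{t_0},\ \frac{B_{t_0}}b,\ 2\|w_*\|,\ \frac{\alpha\sigma D_2}{b(1-\rho)-\alpha\sigma LD_1}\Big\}.
\]
If $A_t\le R$ and $B_t\le bR$ at some time $t\ge t_0$, then \eqref{CB} gives $C_t\le\gamma R/L$. So \eqref{stepA} and \eqref{BB} give the same two bounds at time $t+1$, and they hold for all $t\ge t_0$.

\end{document}
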